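# The Limits of Adjusting the Trace Norm in Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ledent, Alves, Lei and Kloft adapt the trace norm to an arbitrary sampling distribution through a linear change of the $d\times d$ core matrix. From $N$ entries of a rank-$r$ matrix they obtain an error of $\widetilde O(\sqrt{dr/N})$. We ask how much more *any* linear change could deliver. We consider all penalties $\|T(M)\|_*$, where $T$ is a linear map into matrices of any size, chosen with full knowledge of the side information and the sampling distribution.

For every $\alpha\in(0,1)$ we construct instances on which rank-constrained least squares recovers all rank-two matrices from $O_\alpha(d\log d)$ entries. Nevertheless: (1) every $T$ fails to recover some rank-two matrix exactly from $d^{2-\alpha}$ noiseless entries; (2) with noise of variance $\sigma^2$ and polynomially large $N$, every $T$ has squared error at least $\sigma^2d^{2-\alpha}/N$ on some rank-two matrix, however it is tuned. On a second family of instances we show that (3) for $r\ge2$ and $dr\le N\le d^2/\mathrm{polylog}(d)$, no $T$ improves the rate $\sqrt{dr/N}$ by more than logarithmic factors, as a guarantee for all empirical risk minimisers in a ball containing the ground truth. No hardness assumption is used. The main tool is a new Khintchine inequality for the trace norm.

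## 1 Introduction

In inductive matrix completion (IMC), users and items come with feature vectors, stored as the rows of $X\in\mathbb R^{m\times d}$ and $Y\in\mathbb R^{n\times d}$. One observes $N$ entries of $G=XM^*Y^\top$, drawn from a distribution $p$, and predicts the others.

Ledent et al. [1] showed that penalising $\|M\|_*$ has distribution-free sample complexity $\widetilde O(d^{3/2}\sqrt r)$. They reduced this to $\widetilde O(dr)$ with the *adjusted trace norm* $\|AMB\|_*$, where $A$ and $B$ rotate and rescale the features according to $X$, $Y$ and $p$.

Two gaps separate this result from the theory for uniform sampling. The error decays like $N^{-1/2}$ even without noise, and there is no exact recovery guarantee. One might hope to close them with a better adjustment, since $A$ and $B$ use only two weighted covariance matrices and act on the two sides of $M$ separately. We remove both restrictions and study

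$$\|M\|_T:=\|T(M)\|_*,\qquad T:\mathbb R^{d\times d}\to\mathbb R^{a\times b}\ \text{ linear and nonzero},\quad a,b\text{ arbitrary}.\tag{1}$$

We call such a map an *adjustment*. The family (1) contains the standard, weighted and adjusted trace norms. Block-diagonal maps give sums such as $\|M\|_*+\|XMY^\top\|_*$, as well as the $\ell_1$ and group norms of any linear image of $M$.

Our contributions are the following. In each, the instance is fixed first and the hard target depends on $T$.

1. For every adjustment, exact recovery of rank-two matrices can require $d^{2-\alpha}$ noiseless entries, although $O_\alpha(d\log d)$ entries determine them stably (Theorem 3.1).
2. On the same instances, with noise and $N\ge\max(d^5,\sigma^2d^{12})$, no adjustment and no tuning improves the worst-case squared error of unregularised least squares by more than a factor $O(d^\alpha)$ (Theorem 3.2).
3. For $r\ge2$ and $dr\le N\le d^2/\log^{13}d$, the rate of [1] for norm-constrained empirical risk minimisers is optimal over all adjustments, up to logarithms (Theorem 3.3).

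Section 2 reviews related work and Section 3 states the results. The proofs are in the appendices.

## 2 Related work

**Upper bounds.** Distribution-free bounds for the standard and weighted trace norms appear in [4, 3], and for IMC in [1]. Exact recovery and low-noise bounds for IMC are known under uniform sampling and incoherence [5, 6]. See also [7] for a recent analysis of the noisy case. Without side information, diagonal weights can enable exact recovery under suitable non-uniform sampling [8].

**Lower bounds for specified penalties.** Hard distributions are known for the standard trace norm [2, 4] and for the unsmoothed weighted trace norm [3]. Nuclear norm minimisation can also miss a uniquely determined rank-one completion [9]. For tensors, sums of trace norms of unfoldings are suboptimal [13]. We know of no earlier lower bound for low-rank matrices that covers the whole family (1).

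**Preconditioned Lasso.** The closest work concerns sparse regression, where [12] treats coordinate-separable penalties. Kelner, Koehler, Meka and Rohatgi [10, 11] construct Gaussian designs on which every penalty $\|S^\top w\|_1$ needs a number of samples linear in the dimension to recover some polylogarithmically sparse signal. We borrow their idea of making many simple signals almost invisible to the design. Their penalties correspond to diagonal-valued $T$, and placing their instances on the diagonal of $M$ gives a bound of at most $d$ samples. Matrix-valued $T$ requires a different argument.

**Khintchine inequalities.** We build on the row and column norms of Lust-Piquard and Pisier [14], the flattenings used for chaoses by Haagerup and Pisier [15], and the fourth-moment truncation of Haagerup and Musat [16]. We prove every inequality of this kind that we use.

*Table 1: Summary, without logarithmic factors. Section 3 gives the precise ranges.*

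| Task | Achievable on our instances | Lower bound for every $T$ |
|---|---|---|
| Exact recovery, rank two (samples) | $d$, by a rank constraint | $d^{2-\alpha}$ |
| Noisy, rank two, large $N$ (squared error) | $\sigma^2d/N$, by a rank constraint | $\sigma^2d^{2-\alpha}/N$ |
| Noiseless, rank $r$, worst interpolant in the ball (absolute error) | $\sqrt{dr/N}$, by [1] | $\sqrt{dr/N}$ |

## 3 Main results

**Notation.** An *instance* is a triple $(X,Y,p)$. As in [1], the sizes $m,n$ are finite but unrestricted. We write $(x,y)$ for the features of an entry drawn from $p$, and $(x_o,y_o)_{o\le N}$ for the i.i.d. training positions. The observations are $z_o=x_o^\top M^*y_o+\sigma\zeta_o$, where the $\zeta_o$ are independent uniform signs. We set

$$\|M\|_p^2=\mathbb E(x^\top My)^2,\qquad \|M\|_N^2=\frac1N\sum_o(x_o^\top My_o)^2 .$$

The empirical inner product is $\langle\cdot,\cdot\rangle_N$, and $\langle\zeta,M\rangle_N=\frac1N\sum_o\zeta_ox_o^\top My_o$. The spectral norm is $\|\cdot\|$, and the largest absolute entry is $\|\cdot\|_\infty$. Constants $c_\alpha,C_\alpha>0$ depend only on $\alpha$. The dimension $d$ is always sufficiently large in terms of $\alpha$.

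### 3.1 Exact recovery

Exact recovery can fail for trivial reasons, for example when some users are almost never sampled. Our instances have no such defect.

**Proposition 3.1.** *For every $\alpha\in(0,1)$ and infinitely many $d$, the instance $\mathcal P_{\alpha,d}$ of Appendix C has the following properties.*

*(a) All rows of $X$ and $Y$ have the same length up to a factor 2. The matrices $\mathbb Exx^\top$ and $\mathbb Eyy^\top$ have condition number at most 2.*

*(b) Every $M$ satisfies $\|M\|_{\rm Fr}\le d^4\|M\|_p$ and $\mathbb E(x^\top My)^4\le C_\alpha\|M\|_p^4$.*

*(c) Let $\sigma\ge0$ and $N\ge C_\alpha d\log d$. With probability at least $1-1/d$, for every $M^*$ of rank at most two, every least squares solution $\widehat M$ over matrices of rank at most two satisfies*

$$\|\widehat M-M^*\|_p^2\le C_\alpha\sigma^2\,\frac{d\log N}{N}.$$

**Theorem 3.1.** *Consider $\mathcal P_{\alpha,d}$ with $\sigma=0$ and $N\le d^{2-\alpha}$. For every adjustment $T$ there is an $M^*$ of rank at most two, with $\|M^*\|_p=1$, for which the following holds with probability at least $1-d^{-\alpha/8}$. Some matrix $Z$ fits all the observations and satisfies*

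$$\|Z\|_T\le d^{-\alpha/8}\|M^*\|_T .$$

*Moreover, every solution $\widehat M$ of*

$$\min_M\|M\|_T\quad\text{subject to}\quad x_o^\top My_o=z_o\ \ \text{for all }o\le N\tag{2}$$

*satisfies $\|\widehat M-M^*\|_p\ge d^{-5}/2$.*

**Remarks.** Problem (2) includes the interpolation problem of [1, Corollary 3.4]. By (b) and the Paley–Zygmund inequality, $\widehat M$ mispredicts a set of entries of probability at least $c_\alpha$.

The exponent 2 cannot be increased. By the same inequality, each new sample enlarges the span of the measurements with probability at least $c_\alpha$ until that span is full. Thus $O_\alpha(d^2)$ samples determine every matrix, of any rank.

The proof also covers any sample-dependent penalty within a constant factor of a fixed $\|\cdot\|_T$. Up to scaling, the smoothed empirical norm of [1] is such a penalty with high probability once $N\ge C_\alpha d\log d$, by (a) and the matrix Chernoff bound.

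### 3.2 Noisy observations and arbitrary tuning

Call $\widehat M$ a *$T$-estimate* if it minimises the empirical square loss over $\{M:\|M\|_T\le\mathcal M\}$ for some $\mathcal M\ge0$. This includes the solutions of the Lagrangian problem for every regularisation parameter, even one chosen by an oracle.

**Theorem 3.2.** *Consider $\mathcal P_{\alpha,d}$ with $\sigma>0$ and $N\ge\max(d^5,\sigma^2d^{12})$. With probability at least $1-C_\alpha/d$, the training positions have the following property. For every adjustment $T$, with $M^*$ the matrix of Theorem 3.1, all $T$-estimates simultaneously satisfy*

$$\|\widehat M-M^*\|_p^2\ge\frac{\sigma^2d^{2-\alpha}}{N}$$

*with probability at least $1-C_\alpha d^{-\alpha/8}$ over the noise.*

Here $T$ may be chosen after seeing the training positions, in which case $M^*$ depends on them through $T$. For comparison, unregularised least squares has squared error of order $\sigma^2d^2/N$.

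### 3.3 Optimality of the rate $\sqrt{dr/N}$

The bounds of [1] hold for every empirical risk minimiser in a norm ball. No adjustment gives a substantially better guarantee of this form.

**Theorem 3.3.** *Let $d$ be large, $r\ge2$ and $dr\le N\le d^2/\log^{13}d$. There is an instance of dimension $d'\in[d/2,d]$, whose rows all have the same length and for which $\mathbb Exx^\top=\mathbb Eyy^\top$ is a multiple of $I$, with the following property.*

*For every adjustment $T$ there is an $M^*$ of rank at most $r$, with $\|M^*\|_\infty\le1$ and $\|XM^*Y^\top\|_\infty\le1$, such that with probability at least $1/2$ some $\widehat M$ fits all $N$ noiseless observations and satisfies*

$$\|\widehat M\|_T\le\tfrac12\|M^*\|_T,\qquad\|X\widehat MY^\top\|_\infty\le1,\qquad\mathbb E_{(x,y)}\big|x^\top(\widehat M-M^*)y\big|\ge\frac{1}{\log^{10}d}\sqrt{\frac{dr}N}.$$

On this instance the class $\widetilde{\mathcal F}_r$ of [1] is given by $\|M\|_*\le d'\sqrt r$, and it contains the target. Hence [1, Proposition 3.3], applied to the absolute loss truncated at 2, matches the lower bound up to logarithms. Theorem 3.3 concerns the worst interpolant in the ball. It does not assert that the minimum-norm interpolant has this error.

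**Remark on the proof technique.** A random $k\times k$ sign matrix has trace norm about $\sqrt k$ times that of a rank-one sign matrix. This gap is what prevents the trace norm from memorising a sample.

We fold a tensor with $2q$ indices into a matrix in $q$ ways, by sliding a window of $q$ row indices. Proposition A.4 shows that no linear map can keep a large gap for all these foldings at once. The side information is built so that the foldings of one tensor give the same, or almost the same, predictions. Their differences are then spanned by almost invisible matrices of rank two. It follows that memorising the sample costs less than the most expensive low-rank target.

## 4 Conclusion

For the uniform guarantees studied in [1], the adjusted trace norm already attains the best worst-case rate available to any linear adjustment, up to logarithms and in the range of Theorem 3.3. For exact recovery and for high-accuracy estimation, every adjustment can be almost as costly as ignoring the rank.

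Our results do not address rank-one targets, the max norm, penalties that minimise over auxiliary matrices, or weights computed from the observed values. They are not lower bounds against all efficient algorithms.

## A A Khintchine inequality for sliding windows

Fix integers $B\ge1$ and $\nu,q\ge2$. Let $\mathcal I=[B]\times[\nu]^{2q}$, with elements $\omega=(\beta,i)$. Put $k=\nu^q$ and $K=|\mathcal I|=Bk^2$. The *windows* are $S_j=\{j+1,\dots,j+q\}\subset[2q]$ for $0\le j\le q$. Note that $S_q=S_0^c$. Define random tensors

$$R_j(\beta,i)=u(\beta,i|_{S_j})\,v(\beta,i|_{S_j^c}),$$

where all values of $u$ and $v$ are independent uniform signs. Then $\mathbb ER_jR_j^\top=I$.

For a family $A=(A_\omega)_{\omega\in\mathcal I}$ of matrices of a common size, set

$$|A|_{rc}=\max\Big(\Big\|\sum_\omega A_\omega A_\omega^\top\Big\|,\ \Big\|\sum_\omega A_\omega^\top A_\omega\Big\|\Big)^{1/2}.$$

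For $S\subset[2q]$, let $|A|_S$ be the maximum over $\beta$ of the spectral norm of the block matrix with $A_{\beta,i}$ in block row $i|_S$ and block column $i|_{S^c}$. Adding or removing one element of $S$ rearranges $\nu$ submatrices from a row into a column, or conversely. This changes the norm by a factor at most $\sqrt\nu$. Therefore

$$|A|_{S_j}\le\nu|A|_{S_{j+1}},\qquad|A|_{S_j^c}\le\nu|A|_{S_{j+1}^c}.\tag{A.1}$$

For a linear map $\Phi$ from $\mathbb R^{\mathcal I}$ to matrices, write

$$\langle\Phi,A\rangle=\sum_\omega\langle\Phi(e_\omega),A_\omega\rangle,\qquad\rho(\Phi)=\max_{|A|_{rc}\le1}\langle\Phi,A\rangle .$$

**Lemma A.1.** *Let $W\in\mathbb R^{\mathcal I}$ be random with $\mathbb EWW^\top\preceq\theta^2I$, and let $F$ be a random matrix on the same probability space. Then*

$$\mathbb E\langle\Phi(W),F\rangle\le\theta\rho(\Phi)\max\big(\|\mathbb EFF^\top\|,\|\mathbb EF^\top F\|\big)^{1/2}.$$

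*In particular, $\mathbb E\|\Phi(W)\|_*\le\theta\rho(\Phi)$.*

*Proof.* The left side equals $\langle\Phi,A\rangle$ for $A_\omega=\mathbb E[W_\omega F]$. By Cauchy–Schwarz, every scalar random variable $f$ satisfies $\|\mathbb E[Wf]\|^2\le\theta^2\mathbb Ef^2$. Applying this to the coordinates of $F\xi$ gives $\sum_\omega\|A_\omega\xi\|^2\le\theta^2\mathbb E\|F\xi\|^2$ for every vector $\xi$. The same holds for the transposes, which bounds $|A|_{rc}$. For the last claim, take $F$ to be the polar factor of $\Phi(W)$. ∎

**Lemma A.2 (Splitting).** *If $|A|_{rc}\le1$ and $S\subset[2q]$, then $A=A'+A''$ with*

$$|A'|_{rc}\le1,\qquad|A''|_{rc}\le1,\qquad|A'|_S\le1,\qquad|A''|_{S^c}\le1 .$$

*Proof.* Fix $\beta$, and index the blocks by $a=i|_S$ and $b=i|_{S^c}$. The singular value decomposition of the block matrix gives $A_{ab}=\sum_ls_l\phi_{la}\psi_{lb}^\top$, where the stacked vectors $(\phi_{la})_a$ are orthonormal, as are the $(\psi_{lb})_b$. Hence

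$$\sum_{a,b}A_{ab}A_{ab}^\top=\sum_{l,a}s_l^2\phi_{la}\phi_{la}^\top\preceq I,\qquad\sum_{a,b}A_{ab}^\top A_{ab}=\sum_{l,b}s_l^2\psi_{lb}\psi_{lb}^\top\preceq I.\tag{A.2}$$

Let $A'$ collect the terms with $s_l\le1$, and let $A''$ collect the rest. Then $|A'|_S\le1$. Discarding terms decreases both sums in (A.2) in the semidefinite order, so summing over $\beta$ gives the two $rc$ bounds.

Now let $\sum_b\|\xi_b\|^2=\sum_a\|\eta_a\|^2=1$. With $l$ ranging over the terms of $A''$, Cauchy–Schwarz gives

$$\sum_{a,b}\xi_b^\top A''_{ab}\eta_a\le\Big(\sum_{l,a,b}s_l(\xi_b^\top\phi_{la})^2\Big)^{1/2}\Big(\sum_{l,a,b}s_l(\psi_{lb}^\top\eta_a)^2\Big)^{1/2}.$$

These terms have $s_l\le s_l^2$, so both factors are at most 1 by (A.2). Thus $|A''|_{S^c}\le1$. ∎

The next lemma adapts the truncation argument of [16].

**Lemma A.3.** *If $|A|_{rc}$, $|A|_{S_j}$ and $|A|_{S_j^c}$ are all at most 1, then for every $\mu>0$,*

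$$\langle\Phi,A\rangle\le\mu\,\mathbb E\|\Phi(R_j)\|_*+3\rho(\Phi)/\mu .$$

*Proof.* Index the family by $a=(\beta,i|_{S_j})$ and $b=(\beta,i|_{S_j^c})$, with $A_{ab}=0$ when the two values of $\beta$ differ. Let $F=\sum_{a,b}u_av_bA_{ab}$, so that $\langle\Phi,A\rangle=\mathbb E\langle\Phi(R_j),F\rangle$.

For a unit vector $\xi$, put $\xi_{ab}=A_{ab}^\top\xi$. Then $\sum\|\xi_{ab}\|^2\le1$ and $FF^\top\xi=\sum u_au_{a'}v_bv_{b'}A_{ab}\xi_{a'b'}$. Group the terms according to whether $a=a'$ and whether $b=b'$. Orthogonality of distinct sign monomials gives

$$\begin{aligned}\mathbb E\|FF^\top\xi\|^2\le{}&\Big\|\sum_{a,b}A_{ab}\xi_{ab}\Big\|^2+2\sum_{a,a'}\Big\|\sum_bA_{ab}\xi_{a'b}\Big\|^2\\&+2\sum_{b,b'}\Big\|\sum_aA_{ab}\xi_{ab'}\Big\|^2+4\sum_{a,b,a',b'}\|A_{ab}\xi_{a'b'}\|^2 .\end{aligned}$$

Without their coefficients, the first and last terms are at most 1 because $|A|_{rc}\le1$. The second and third are at most 1 because $|A|_{S_j}\le1$ and $|A|_{S_j^c}\le1$, respectively. So $\mathbb E(FF^\top)^2\preceq9I$. By transposition, $\mathbb E(F^\top F)^2\preceq9I$.

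Write $F=F_1+F_2$, where $F_2$ collects the singular values above $\mu$. Then $\|F_1\|\le\mu$, which gives the first term of the claim. Also $F_2F_2^\top\preceq(FF^\top)^2/\mu^2$, and likewise for $F_2^\top F_2$. Lemma A.1 gives the second term. ∎

**Proposition A.4.** *For every linear map $\Phi$ from $\mathbb R^{\mathcal I}$ to matrices of any size,*

$$\rho(\Phi)\le48\,q^2(\nu+1)^2\max_{0\le j<q}\mathbb E\|\Phi(R_j)\|_* .$$

*Proof.* Let $A$ attain $\rho(\Phi)$. Lemma A.2 for $S_0$ gives $A=P+Q$, where $|P|_{S_0}\le1$, $|Q|_{S_q}\le1$, and both parts have $rc$ norm at most 1.

For $0\le j\le q$, choose a splitting $P=P_j'+P_j''$ that satisfies the conclusion of Lemma A.2 for $S_j$. Since $S_q^c=S_0$, we may take $P'_0=P$ and $P'_q=0$. Thus

$$P=\sum_{j<q}D_j,\qquad D_j:=P'_j-P'_{j+1}=P''_{j+1}-P''_j .$$

By (A.1), the first expression gives $|D_j|_{S_j}\le\nu+1$ and the second gives $|D_j|_{S_j^c}\le\nu+1$. Moreover, $|D_j|_{rc}\le2\le\nu+1$. Decompose $Q$ in the same way, using $Q'_0=0$, $Q'_q=Q$ and the differences $Q'_{j+1}-Q'_j$.

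Apply Lemma A.3 to each of the $2q$ pieces, divided by $\nu+1$. With $e$ denoting the maximum in the statement,

$$\rho(\Phi)\le2q(\nu+1)\big(\mu e+3\rho(\Phi)/\mu\big).$$

Taking $\mu=12q(\nu+1)$ completes the proof. ∎

## B The construction

The feature coordinates form $hq$ groups $(c,j)$, with $c\in[h]$ and $0\le j<q$. Each group is indexed by $[B]\times[\nu]^q$, so the dimension is $hqBk$. The groups with a given $c$ form *copy $c$*.

Independently for each copy, draw a tensor

$$w_c=s_c\,e_{\beta_c}\otimes w_{c,1}\otimes\dots\otimes w_{c,2q}\in\mathbb R^{\mathcal I}.$$

Here $s_c$ is a uniform sign, $\beta_c$ is uniform in $[B]$, and all factors are independent. In the *dense* version, each $w_{c,l}$ is uniform in $\{\pm\nu^{-1/2}\}^\nu$. In the *sparse* version, it is uniform in $\{\pm e_1,\dots,\pm e_\nu\}$. In both versions, $\|w_c\|=1$ and $\mathbb Ew_cw_c^\top=I/K$.

With further independent signs $\tau_{c,j}$, define the components in group $(c,j)$ by

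$$\bar x^{c,j}=\tau_{c,j}\,s_c\,e_{\beta_c}\otimes\bigotimes_{l\in S_j}w_{c,l},\qquad\bar y^{c,j}=\tau_{c,j}\,e_{\beta_c}\otimes\bigotimes_{l\notin S_j}w_{c,l}.$$

Both $\bar x$ and $\bar y$ have squared length $hq$ and second moment matrix $I/(Bk)$.

Finally, let $x=\bar x+\epsilon g$ and $y=\bar y+\epsilon g'$. The vectors $g$ and $g'$ have independent uniform signs in the groups with $j\ge1$, and zeros elsewhere. The rows of $X$ and $Y$ list the possible values of $x$ and $y$, and $p$ is their joint law.

Let $J_{c,j}(W)$ be the matrix with entry $W(\beta,i)$ in row $(c,j,\beta,i|_{S_j})$ and column $(c,j,\beta,i|_{S_j^c})$, and zeros elsewhere. Then

$$\bar x^\top J_{c,j}(W)\bar y=\langle W,w_c\rangle=x^\top J_{c,0}(W)y\qquad\text{for every }j.\tag{B.1}$$

For an adjustment $T$, put $\rho_T=\max_c\rho(T\circ J_{c,0})$.

**Lemma B.1 (Memorisation).** *Let $2N\le K$, and let $M$ be a fixed matrix whose nonzero rows and columns lie in two given copies. There is a random matrix $Z=\sum_cJ_{c,0}(W_c)$, with $c$ ranging over the other copies, such that*

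$$\mathbb E\|Z\|_T\le h\rho_T\sqrt{2N/K}\,\|M\|_p .$$

*With probability at least $1-N(2N/K)^{h-2}$, it satisfies $x_o^\top Zy_o=x_o^\top My_o$ for all $o\le N$. In the sparse version, $\|Z\|_\infty\le\max_o|x_o^\top My_o|$.*

*Proof.* Let $f_o=x_o^\top My_o$. These values are independent of the other $h-2$ copies. For such a copy $c$, let $w_c^o$ be the tensor drawn for sample $o$. Let $v_c^o$ be its component orthogonal to all $w_c^{o'}$ with $o'\ne o$. Then $\mathbb E\|w_c^o-v_c^o\|^2\le N/K$.

Call $c$ *free* for $o$ if $\|v_c^o\|^2\ge1/2$. By Markov's inequality, this fails with probability at most $2N/K$, independently over $c$. Hence every sample has a free copy with the stated probability. Let $c(o)$ be the first free copy for $o$, when there is one, and define

$$W_c=\sum_{o:\,c(o)=c}f_o\,v_c^o/\|v_c^o\|^2 .$$

Then $\langle W_c,w_c^o\rangle=f_o\mathbf 1\{c(o)=c\}$, and (B.1) gives the interpolation claim.

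Changing the sign of $w_c^o$ changes the sign of the $o$-th term and leaves the others unchanged. The terms are therefore orthogonal in expectation, and $\mathbb E\|W_c\|^2\le2N\|M\|_p^2$.

The law of $W_c$ is invariant under signed permutations of the coordinates in each tensor factor. The sign changes force $\mathbb EW_cW_c^\top$ to be diagonal, and the permutations make its diagonal constant. So $\mathbb EW_cW_c^\top\preceq(2N/K)\|M\|_p^2\,I$. Lemma A.1 and the triangle inequality give the bound on $\mathbb E\|Z\|_T$.

In the sparse version, the vectors $v_c^o$ occurring in $W_c$ are signed basis vectors with distinct supports. This proves the last claim. ∎

## C Proofs of Proposition 3.1 and Theorem 3.1

The instance $\mathcal P_{\alpha,d}$ is the dense version with

$$B=1,\qquad h=q=\lceil10/\alpha\rceil,\qquad d=q^2\nu^q,\qquad\epsilon=d^{-2},$$

where $\nu$ is any sufficiently large integer. Thus $K=d^2/q^4$, and all coordinates of $x$ and $y$ lie in $[-1,1]$.

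### Proof of Proposition 3.1

Let $\Pi$ be the projection onto the groups with $j\ge1$.

(a) All row lengths are within $d^{-3/2}$ of $q$. Both second moment matrices equal $I/k+\epsilon^2\Pi$.

(b) Write $M=M_0+M_1$ with $M_0=(I-\Pi)M(I-\Pi)$. The four terms in the expansion of $(\bar x+\epsilon g)^\top M(\bar y+\epsilon g')$ are orthogonal. Hence

$$\|M\|_p^2\ge\frac{\epsilon^2}k\big(\|\Pi M\|_{\rm Fr}^2+\|M\Pi\|_{\rm Fr}^2\big)\ge d^{-5}\|M_1\|_{\rm Fr}^2 .$$

In $x^\top M_0y$, the blocks $(c,c')$ carry the distinct sign monomials $s_c\tau_{c,0}\tau_{c',0}$. Apart from these signs, each block is multiplied on its two sides by independent vectors with second moment $I/k$. So $\|M_0\|_{\rm Fr}=k\|M_0\|_p$. Since $\|M_1\|_p\le4q^2\|M_1\|_{\rm Fr}$, we obtain

$$\|M\|_{\rm Fr}\le k\|M\|_p+(4d+1)\|M_1\|_{\rm Fr}\le d^4\|M\|_p .$$

Bonami's lemma [17, Chapter 9] states that a polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\mathbb Ef^4\le9^D(\mathbb Ef^2)^2$. It applies to $x^\top My$ with $D=2q+3$.

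(c) Let $\mathcal S$ be the set of matrices $H$ of rank at most four with $\|H\|_p=1$. By (b), each can be written $UV^\top$ with $d\times4$ factors whose entries are at most $d^2$ in absolute value. Discretising the factors gives a subset $\mathcal S_0\subset\mathcal S$, with $\log|\mathcal S_0|=O_\alpha(d\log N)$, that approximates $XHY^\top$ entrywise within $1/N$ for every $H\in\mathcal S$.

By (b) and Paley–Zygmund, $\mathbb P(|x^\top Hy|\ge1/2)\ge c_\alpha$ for $H\in\mathcal S$. Apply Chernoff's bound over the positions, Hoeffding's inequality over the noise, and a union bound over $\mathcal S_0$. With probability at least $1-1/d$, all $H\in\mathcal S_0$ satisfy

$$\|H\|_N\ge c_\alpha\|H\|_p,\qquad\langle\zeta,H\rangle_N\le C_\alpha\|H\|_N\sqrt{d\log N/N}.$$

After changing the constants, these inequalities extend to $\mathcal S$, and by homogeneity to all matrices of rank at most four. The error $\Delta=\widehat M-M^*$ is such a matrix and satisfies $\|\Delta\|_N^2\le2\sigma\langle\zeta,\Delta\rangle_N$. The claim follows. ∎

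### The hard target

Let $\mathcal A$ be the set of matrices $M$ of rank at most two with $\|M\|_p\le1$ whose nonzero rows and columns lie in at most two copies. It is compact by (b). Given $T$, let $M^*$ maximise $\|\cdot\|_T$ over $\mathcal A$, and put $t=\|M^*\|_T$.

**Lemma C.1.** *We have $t>0$ and $\|M^*\|_p=1$. Moreover:*

*(i) $\|H\|_T\le d^5t\,\|H\|_p$ for every $H$;*

*(ii) $\rho_T\le\Lambda t$, where $\Lambda=144q^2(\nu+1)^2\le C_\alpha d^{\alpha/5}$.*

*Proof.* Every matrix unit belongs to $\mathcal A$. Hence $\|H\|_T\le t\sum_{a,b}|H_{ab}|\le td\|H\|_{\rm Fr}$, and (i) follows from (b). Since $T\ne0$, we get $t>0$. Maximality then forces $\|M^*\|_p=1$.

For (ii), the matrix $J_{c,j}(e_\omega)-J_{c,0}(e_\omega)$ has rank at most two and lies in copy $c$. By (B.1), its $p$-norm is at most $3\epsilon$. Its $T$-norm is therefore at most $3\epsilon t$. Summing over $\omega$ and using $3\epsilon K\le1$ gives

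$$\|J_{c,j}(R_j)-J_{c,0}(R_j)\|_p\le1,\qquad\|J_{c,j}(R_j)-J_{c,0}(R_j)\|_T\le t .$$

Since $\|J_{c,0}(R_j)\|_p=1$, the rank-one matrix $J_{c,j}(R_j)$ lies in $2\mathcal A$. Thus $\|J_{c,0}(R_j)\|_T\le3t$ for every $j<q$. Now apply Proposition A.4 to $T\circ J_{c,0}$. ∎

### Proof of Theorem 3.1

Apply Lemma B.1 to $M^*$. We have $2N/K\le2q^4d^{-\alpha}$ and $(h-2)\alpha\ge8$. So $Z$ fits the observations except with probability $O_\alpha(d^{-6})$. By Lemma C.1(ii),

$$\mathbb E\|Z\|_T\le C_\alpha d^{\alpha/5-\alpha/2}\,t .$$

Markov's inequality gives $\|Z\|_T\le d^{-\alpha/8}t$ except with probability $O_\alpha(d^{-7\alpha/40})$. For large $d$, the two failure probabilities sum to at most $d^{-\alpha/8}$.

On the remaining event, every solution of (2) has $\|\widehat M\|_T\le t/2$. Hence $\|\widehat M-M^*\|_T\ge t/2$, and Lemma C.1(i) gives $\|\widehat M-M^*\|_p\ge d^{-5}/2$. ∎

## D Proof of Theorem 3.2

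Take a basis of $\mathbb R^{d\times d}$ that is orthonormal for $\|\cdot\|_p$. By Proposition 3.1(b), each of the $d^4$ entries of its empirical Gram matrix has variance at most $C_\alpha/N$. Markov's inequality for the squared Frobenius deviation shows that, with probability at least $1-C_\alpha/d$,

$$\tfrac12\|H\|_p^2\le\|H\|_N^2\le2\|H\|_p^2\qquad\text{for all }H.\tag{D.1}$$

Fix positions satisfying (D.1), and fix $T$. We construct a matrix of small $T$-norm that correlates with the noise. Define

$$W=\sqrt{K/N}\sum_o\zeta_ow_1^o,\qquad U=J_{1,0}(W).$$

By (B.1) and (D.1), $\mathbb E_\zeta WW^\top\preceq2I$. The variable $\|W\|^2$ has mean $K$ and variance at most $2\|\mathbb E_\zeta WW^\top\|_{\rm Fr}^2\le8K$. Also,

$$\|U\|_p^2=\|W\|^2/K,\qquad\langle\zeta,U\rangle_N=\|W\|^2/\sqrt{KN}.$$

Put $a=d^{\alpha/8}$. The following statements hold together with probability at least $1-C_\alpha/a$.

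1. $\|U\|_N\le2$ and $\langle\zeta,U\rangle_N\ge\frac12\sqrt{K/N}$, by Chebyshev's inequality for $\|W\|^2$.
2. $\|U\|_T\le a\Lambda t$, by Lemmas A.1 and C.1(ii) and Markov's inequality.
3. $|\langle\zeta,M^*\rangle_N|\le a/\sqrt N$, by Chebyshev's inequality.
4. $\langle\zeta,H\rangle_N\le ad\,\|H\|_N/\sqrt N$ for all $H$. Indeed, the projection of $\zeta$ onto a subspace of dimension $d^2$ has expected squared length $d^2$.

Let $\eta=\sigma d^{1-\alpha/2}/\sqrt N$ and $\theta=1/(2a\Lambda)$. Suppose that a $T$-estimate $\widehat M=M^*+\Delta$ has $\|\Delta\|_p<\eta$. Since $N\ge\sigma^2d^{12}$, we have $\eta\le d^{-5}/2$. Lemma C.1(i) then gives

$$\|\widehat M\|_T\ge t/2\ge\|\theta U\|_T .$$

So $\theta U$ lies in the ball over which $\widehat M$ is optimal. The first-order optimality condition reads $\langle\sigma\zeta-\Delta,\ \theta U-M^*-\Delta\rangle_N\le0$. It implies

$$\sigma\theta\langle\zeta,U\rangle_N\le\sigma\langle\zeta,M^*\rangle_N+\sigma\langle\zeta,\Delta\rangle_N+\|\Delta\|_N\|\theta U-M^*\|_N\le\frac{\sigma a}{\sqrt N}+8\eta\le9\eta .$$

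Here we used $\|\Delta\|_N\le\sqrt2\eta$, $\sigma ad/\sqrt N\le1$ and $\|\theta U-M^*\|_N\le4$.

The left side is at least $c_\alpha\sigma d^{1-\alpha/8-\alpha/5}/\sqrt N$. Since $\frac18+\frac15<\frac12$, this exceeds $9\eta$ for large $d$, a contradiction. ∎

## E Proof of Theorem 3.3

**Parameters.** Use the sparse version with $\nu=2$ and $\epsilon=0$. Put $h=\lceil\log_2d\rceil+3$ and $\Lambda=1728h^3$. Let $k=2^q$ be the smallest power of two that is at least $2^{12}h^4\Lambda^2N/d$.

The assumed range of $N$ gives $r\le k=O(h^{10}N/d)$ and $h^2k\le d$. In particular, $q\le h$. Let $B=\lfloor d/(hqk)\rfloor$. Then $d'=hqBk\in[d/2,d]$, and

$$K\ge\frac{dk}{2h^2}\ge2^{11}h^2\Lambda^2N.\tag{E.1}$$

The claims about row lengths and second moments were noted in Appendix B.

Put $r'=\lfloor r/2\rfloor$ and $\kappa=1+\sqrt{2(k/r')\log(2d^2)}\ge2$. Let $\mathcal A$ be the compact set of matrices $M$ such that:

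- $M$ is supported on the diagonal blocks $(c,j)\times(c,j)$, $0\le j<q$, of a single copy $c$;
- $\operatorname{rank}M\le r$ and $\|M\|_\infty\le\kappa$;
- $|x^\top My|\le1$ on the support of $p$.

Let $M^*$ maximise $\|\cdot\|_T$ over $\mathcal A$, and put $t=\|M^*\|_T$. We rescale at the end.

**Step 1: $\rho_T\le\Lambda t$.** Let $(\chi_\beta)$ be independent signs. The matrix $J_{c,j}(R_j)$ is the average over $\chi$ of the rank-one matrices on block $(c,j)$ with entries $\chi_\beta u(\beta,a)\,\chi_{\beta'}v(\beta',b)$. These belong to $\mathcal A$, so $\|J_{c,j}(R_j)\|_T\le t$.

We next claim that

$$\|J_{c,j}(W)-J_{c,j+1}(W)\|_T\le4t\qquad\text{whenever }\|W\|_\infty\le1\text{ and }j\le q-2.\tag{E.2}$$

Split $W$ into four slices according to the values of $i_{j+1}$ and $i_{j+q+1}$. For one slice, $J_{c,j}$ and $J_{c,j+1}$ place the same matrix $H$ in two different locations. Its rows are indexed by $(\beta,i|_{S_j\cap S_{j+1}})$ and its columns by $(\beta,i|_{S_j^c\cap S_{j+1}^c})$. Each row has at most $k$ nonzero entries, all in $[-1,1]$.

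For any matrix $H'$ of this format, let $\mathcal D(H')$ be the difference of its two placements. The two placements give the same prediction on the support of $p$, so $x^\top\mathcal D(H')y=0$ there. If $\operatorname{rank}H'\le r'$, it follows that

$$\|\mathcal D(H')\|_T\le t\,\|H'\|_\infty/\kappa .$$

Take $H'=HVV^\top/r'$, where $V$ has $r'$ columns of independent signs. Then $\mathbb EH'=H$. Each entry of $H'-H$ is a weighted sum of independent signs with variance at most $k/r'$. The sub-Gaussian maximal inequality gives $\mathbb E\|H'\|_\infty\le\kappa$. By convexity, $\|\mathcal D(H)\|_T\le t$. Summing over the four slices proves (E.2).

Telescoping (E.2) gives $\|J_{c,0}(R_j)\|_T\le(1+4j)t\le4qt$. Proposition A.4 now yields $\rho_T\le1728q^3t\le\Lambda t$.

**Step 2: a bad interpolant.** Choose a copy $c_1$ different from that of $M^*$. By Lemma A.1, applied to a tensor of independent signs, some $W_1\in\{\pm1\}^{\mathcal I}$ has $\|J_{c_1,0}(W_1)\|_T\le\Lambda t$. Set $M_1=J_{c_1,0}(W_1)/(4\Lambda)$, so that $\|M_1\|_T\le t/4$.

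Apply Lemma B.1 to $M^*-M_1$, whose predictions on the support of $p$ are at most 2 in absolute value. By (E.1), the resulting $Z$ has $\mathbb E\|Z\|_T\le t/16$. It fails to interpolate with probability at most $N4^{-(h-2)}\le1/4$. By Markov's inequality, with probability at least $1/2$ the matrix $\widehat M=M_1+Z$ fits the observations and satisfies $\|\widehat M\|_T\le t/2$.

At a fresh entry, $x^\top M_1y=\pm1/(4\Lambda)$. Flipping $s_{c_1}$ changes this sign and leaves $x^\top(Z-M^*)y$ unchanged. Therefore

$$\mathbb E_{(x,y)}\big|x^\top(\widehat M-M^*)y\big|\ge\frac1{4\Lambda}.$$

**Step 3: rescaling.** Both $M^*$ and $\widehat M$ are supported on at most $h$ diagonal blocks and have entries at most $\kappa$ in absolute value. Every row of $X$ and $Y$ has exactly one nonzero coordinate in each group, equal to $\pm1$. Dividing both matrices by $h\kappa$ therefore gives all the required entrywise bounds.

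Since $\kappa=O\big(h^{11/2}\sqrt{N/(dr)}\big)$, the error after rescaling is at least

$$\frac1{4\Lambda h\kappa}\ge c\,h^{-19/2}\sqrt{\frac{dr}N}\ge\frac1{\log^{10}d}\sqrt{\frac{dr}N}$$

for a universal $c>0$ and all large $d$. ∎
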